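# Labels as Zeros: A Short Proof of the ScatterSample Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Why is it better to spread uncertain queries over many clusters than to spend them on one? Dai et al. answer this for their ScatterSample method with a lower bound on the ratio of two mean squared errors in a Gaussian process model. We prove their bound by treating each label as a prescribed zero of an entire function. Jensen's formula bounds one error from above, and one explicit product bounds the other from below. The comparison uses no kernel matrix and needs only a weaker form of their separation hypothesis. It also improves their bound from linear to quadratic in the smoothness parameter.

## 1 Introduction

How much accuracy is lost when a whole batch of labels goes where the model is least certain? Dai et al. [Dai+22] study this question in active learning for graph neural networks. They compare MaxUncertainty, which queries the most uncertain samples overall, with DiverseUncertainty, which queries uncertain samples in every cluster. Their Theorem 5.1 shows that the second rule has a much smaller mean squared error (MSE) when the labels follow a smooth Gaussian process (GP).

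**Challenges of comparing the two rules.** The usual formula for the GP error contains an inverse kernel matrix, which causes two difficulties.

- *Challenge 1:* Labels in one cluster are highly correlated, so the matrix is nearly singular exactly when the theorem is informative.
- *Challenge 2:* Clusters interact. The interaction must be controlled for any number of clusters, and relative to errors that may be arbitrarily small.

**Our approach.** The reciprocal of the posterior variance is the least squared norm of a normalized entire function that vanishes at the labeled points. Nearby labels are then just nearby zeros, and each distant label is one more factor in a product.

**Our contributions.**

- **Simplicity:** The comparison rests on one standard identity and two estimates of a few lines each, all proved in Section 4.
- **Strength:** Theorem 5.2 has weaker hypotheses and a stronger conclusion than the original theorem.
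- **Precision:** Section 5.1 makes the conventions of the model explicit. Section 6 shows that the original inequality fails under two other readings.

## 2 Related Work

**ScatterSample.** The model, the two rules and Theorem 5.1 are due to Dai et al. [Dai+22]. We know of no proof other than theirs. Their appendix is not included in the arXiv source from which we worked, so we make no line-by-line comparison. As we recall it, their argument estimates the inverse of a nearly diagonal kernel matrix. Our Appendix A, which checks their description of where the rules sample, is in that spirit. We assume none of their lemmas.

**Variance bounds for the Gaussian kernel.** The extremal description of the posterior variance is standard [Kan+18]. Yarotsky [Yar13] compares this variance with the product of squared distances to the labels. Karvonen and Suzuki [KS22] and Karvonen and Oates [KO26] obtain factorial upper bounds through polynomial interpolation, and Lemma 4.2 is a pointwise bound of the same type. The closest precedent for Lemma 4.3 is [KS22], where lower bounds come from weighted polynomials vanishing at the labels.

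**Zeros of entire functions.** We work in the Bargmann–Fock space [Bar61]. Jensen's formula and Weierstrass products are the classical tools for studying its zero sets [Zhu12]. Our contribution is their application to this sampling problem.

## 3 Preliminaries

**Posterior variance.** Let $f$ be a GP on $\mathbb R$ with a given constant mean and covariance $K(x,y)=e^{-(x-y)^2/(2\theta)}$, where $\theta>0$. For a finite set $A$ of points with noiseless labels, write
$$v_A(x)=\operatorname{Var}\big(f(x)\mid f(b),\ b\in A\big).$$
This is the expected squared error of the GP prediction at $x$. Dividing all lengths by $\sqrt\theta$ reduces the kernel to the case $\theta=1$.

**Fock space.** Let $W$ have density $e^{-|w|^2}/\pi$ on $\mathbb C$. Its argument is uniform and independent of $|W|^2$, which is exponential with mean $1$. The entire functions with
$$\|F\|^2=\mathbb E|F(W)|^2<\infty$$
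form a Hilbert space in which the monomials are orthogonal and $\|w^n\|^2=n!$. For real $b$, put $e_b(w)=e^{bw-b^2/2}$. Expanding in power series gives
$$\langle F,e_b\rangle=e^{-b^2/2}F(b),\qquad \langle e_b,e_{b'}\rangle=e^{-(b-b')^2/2}.\tag{1}$$

**Jensen's formula.** If $F$ is entire and $F(0)=1$, the mean of $\log|F|$ over the circle $|w|=R$ is $\sum_\zeta\max\{0,\log(R/|\zeta|)\}$. The sum runs over the zeros of $F$, with multiplicity.

## 4 Proposed method: labels as zeros

Throughout this section $\theta=1$ and $x\notin A$.

**Lemma 4.1.** Call an entire function $F$ *admissible* if $F(0)=1$ and $F(b-x)=0$ for every $b\in A$. Then
$$\frac1{v_A(x)}=\min_{F\text{ admissible}}\|F\|^2 .$$

*Proof.* Translate so that $x=0$. By (1), the vectors $e_b$ have the same inner products as the centered variables $f(b)$. Hence $v_A(0)$ is the squared distance from $e_0$ to the span of $\{e_b:b\in A\}$. This equals the maximum of $|\langle F,e_0\rangle|^2/\|F\|^2$ over nonzero $F$ orthogonal to that span. By (1), orthogonality means that $F$ vanishes on $A$, and $\langle F,e_0\rangle=F(0)$. ∎

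### 4.1 Nearby labels make the variance small

**Lemma 4.2.** For any distinct $b_1,\dots,b_n\in A$,
$$v_A(x)\le\frac1{n!}\prod_{i=1}^n(x-b_i)^2 .$$

*Proof.* Let $F$ be admissible. By Jensen's formula and the concavity of the logarithm, the mean of $|F|^2$ over any circle $|w|=R$ is at least $R^{2n}/\prod_i(x-b_i)^2$. Since $\mathbb E|W|^{2n}=n!$, we get $\|F\|^2\ge n!/\prod_i(x-b_i)^2$. Now apply Lemma 4.1. ∎

### 4.2 Distant labels leave the variance large

**Lemma 4.3.** Let $A=\{x-t,\ x+z_1,\dots,x+z_n\}$ with $0<|t|\le1$. Suppose there are $\rho_i\in\{1,2\}$, at most four of them equal to $2$, such that
$$\sum_{i=1}^n\frac1{\rho_iz_i^2}\le\frac23 .\tag{2}$$
Then $v_A(x)\ge t^2/26$.

*Proof.* The function
$$F(w)=\Big(1+\frac wt\Big)\prod_{i=1}^n\Big(1-\frac w{z_i}\Big)e^{w/(\rho_iz_i)}$$
is admissible. The inequality $y\le\rho e^{y/\rho-1}$, applied to $y=|1-w/z|^2$, gives
$$\Big|\Big(1-\frac wz\Big)e^{w/(\rho z)}\Big|^2\le\rho e^{1/\rho-1}\,e^{|w|^2/(\rho z^2)} .$$
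The constant $\rho e^{1/\rho-1}$ is $1$ for $\rho=1$ and $2/\sqrt e$ for $\rho=2$. So (2) gives $|F(w)|^2\le16e^{-2}|1+w/t|^2e^{2|w|^2/3}$. Averaging first over the argument of $W$, we obtain
$$\|F\|^2\le\frac{16}{e^2}\int_0^\infty\Big(1+\frac y{t^2}\Big)e^{-y/3}\,dy=\frac{16}{e^2}\Big(3+\frac9{t^2}\Big)\le\frac{192}{e^2t^2}<\frac{26}{t^2}.$$
Now apply Lemma 4.1. ∎

## 5 Theoretical analysis

### 5.1 Analysis setup

We use the one-dimensional model of [Dai+22, Section 5]. There are $m\ge2$ clusters $S_j=[c_j-d_j,c_j+d_j]$ with radii $0<d_1\le\dots\le d_{m-1}<d_m$. The centers are at least $\delta>2d_m$ apart, and
$$d_m^2\le\tau\sum_{j<m}d_j^2 .\tag{3}$$
Samples are uniform over the clusters. We take this to mean a uniformly chosen cluster followed by a uniform point in it, so
$$\mathrm{MSE}(A)=\frac1m\sum_{j=1}^m\frac1{2d_j}\int_{S_j}v_A(x)\,dx .$$

### 5.2 MaxUncertainty vs DiverseUncertainty

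Both rules first label the centers $C=\{c_1,\dots,c_m\}$ and then make $2m$ queries guided by $v_C$. As described in [Dai+22, Section 5.2], these queries fall on cluster boundaries.

- **DiverseUncertainty** queries the boundary of each cluster, that is, the most uncertain point on each side of each center. Its labeled set is $A_{\rm div}=C\cup\{c_j\pm d_j:1\le j\le m\}$.
- **MaxUncertainty** puts every query where $v_C$ is largest, which Dai et al. identify as the boundary of $S_m$. Repeated labels add nothing, so its labeled set is $A_{\max}=C\cup P$, where $P$ consists of at most two points of one cluster.

We allow *any* such $P$ in *any* cluster, so the proof does not depend on which cluster is the most uncertain. If several clusters tie exactly, one of them is chosen. Appendix A derives these descriptions from the hypotheses below whenever the claimed bound is positive. It also shows that, in that range, ties between clusters are impossible for $\theta\ge1.01$.

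**Theorem 5.1** (Dai et al.)**.** Let $r_m=e^{-d_m^2/(2\theta)}$. Assume $d_m^2\ge d_{m-1}^2+4\log\theta$ and
$$\delta\ge d_m+\max\Big(\sqrt{d_m^2+\theta\log(9m)},\ 2\theta\log\frac{3\sqrt m}{1-r_m}\Big).$$
Then
$$\frac{\mathrm{MSE}(A_{\max})}{\mathrm{MSE}(A_{\rm div})}\ge\frac1{2(1+\tau)}\,\frac{1+r_m^2}{1-r_m}-\frac83 .\tag{4}$$

We deduce this from the following statement.

**Theorem 5.2.** If $d_m^2\le\theta$ and $\delta\ge d_m+\sqrt{\theta\log(9m)}$, then
$$\frac{\mathrm{MSE}(A_{\max})}{\mathrm{MSE}(A_{\rm div})}\ge\frac{\theta^2}{2(1+\tau)\,d_m^4}.$$

For large $\theta/d_m^2$, the right side of (4) is asymptotic to $2\theta/((1+\tau)d_m^2)$, the linear growth recorded in [Dai+22]. Theorem 5.2 gives quadratic growth. The reason is that a cluster with one label has error of order $d_j^2/\theta$, while three labels bring it down to order $(d_j^2/\theta)^3$.

### 5.3 Proofs

*Proof of Theorem 5.2.* The statement is invariant under rescaling, so let $\theta=1$. Put $L=\log(9m)$.

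**DiverseUncertainty.** Lemma 4.2, applied to the three labels in $S_j$, gives $v_{A_{\rm div}}(c_j+t)\le t^2(d_j^2-t^2)^2/6$. The mean of this bound over $|t|\le d_j$ is $4d_j^6/315$. By (3),
$$m\,\mathrm{MSE}(A_{\rm div})\le\frac4{315}\,d_m^4\sum_{j\le m}d_j^2\le\frac{4(1+\tau)}{315}\,d_m^4\sum_{j<m}d_j^2 .\tag{5}$$

**MaxUncertainty.** Let $P\subset S_p$ and $j\ne p$. Take $x=c_j+t$ with $t\neq0$ in the half of $S_j$ facing away from $S_p$. The points of $P$ are at distance at least $\delta-d_m\ge\sqrt L$ from $x$. The $k$-th center on either side of $c_j$ is at distance at least $k\delta-d_m\ge k\sqrt L$ from $x$.

Assign $\rho=2$ to the points of $P$ and to the centers adjacent to $c_j$. Assign $\rho=1$ to the more distant centers. The sum in (2) is then at most $s_m/L$, where $s_m$ is the sum of the first $m+1$ terms of
$$\tfrac12,\tfrac12,\tfrac12,\tfrac12,\ \tfrac14,\tfrac14,\ \tfrac19,\tfrac19,\ \tfrac1{16},\tfrac1{16},\ \dots$$
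We have $s_m\le\frac23\log(9m)$. The first cases are:

| $m$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $s_m$, rounded up | 1.50 | 2.00 | 2.25 | 2.50 | 2.62 | 2.73 |
| $\frac23\log(9m)$, rounded down | 1.92 | 2.19 | 2.38 | 2.53 | 2.65 | 2.76 |

Induction gives the rest, since for $m\ge7$
$$s_{m+1}-s_m\le\frac4{m^2}\le\frac2{3(m+1)}\le\frac23\log\frac{m+1}m .$$

Lemma 4.3 therefore gives $v_{A_{\max}}(c_j+t)\ge t^2/26$ on half of $S_j$. Since $d_p\le d_m$,
$$m\,\mathrm{MSE}(A_{\max})\ge\sum_{j\ne p}\frac1{2d_j}\int_0^{d_j}\frac{t^2}{26}\,dt\ge\frac1{156}\sum_{j<m}d_j^2 .\tag{6}$$
Divide (6) by (5) and use $315/624>1/2$. ∎

*Proof of Theorem 5.1.* Put $\lambda=\theta/d_m^2$. The inequality $e^y\ge1+y$ gives $1/(1-r_m)\le1+2\lambda$. Hence
$$\frac{1+r_m^2}{2(1-r_m)}=\frac1{1-r_m}-\frac{1+r_m}2\le2\lambda+\frac12 ,$$
and the right side of (4) is at most $(2\lambda-2)/(1+\tau)$. If $\lambda<1$, this is negative and there is nothing to prove. Otherwise Theorem 5.2 applies, and $\lambda^2/2\ge2\lambda-2$ because $(\lambda-2)^2\ge0$. ∎

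## 6 Ablation of the conventions

The main text of [Dai+22] does not spell out how clusters are weighted, or whether queries at a boundary coincide. We show that (4) fails if either of our conventions is replaced by its natural alternative.

Both examples take $\theta=10^4$, $d_m^2=100$, $\tau=2$ and $d_{m-1}^2\le50$. The gap hypothesis then holds, and the right side of (4) exceeds $60$. We use the fact that, as fixed clusters move apart, the kernel matrix tends to an invertible block diagonal matrix, so their influence on one another vanishes.

**Weighting clusters by length.** Let $d_j^2=50/(m-1)$ for $j<m$, let $P=\{c_m\pm d_m\}$, and place the clusters sufficiently far apart for each $m$. For both rules, the integral of the variance over $S_m$ tends to the same positive constant. By Lemma 4.2 with $n=1$, the other clusters contribute $O(\sum_{j<m}d_j^3)=O(m^{-1/2})$. The ratio of the length-weighted errors thus tends to $1$, contrary to (4).

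For this weighting, the proof of Theorem 5.2 goes through if the squares in (3) are replaced by cubes.

**Forcing $2m$ distinct queries.** Let $d_{m-1}^2=50$ and $d_j=1/m$ for $j<m-1$. Place $c_{m-1}$ at the least permitted distance from $c_m$, which has order $\log m$, and place the other clusters sufficiently far away. Suppose MaxUncertainty labels $2m$ distinct points of $S_m$, however close to its boundary.

Lemma 4.2 bounds its variance on $S_{m-1}\cup S_m$ by $(O(\log m))^{4m}/(2m)!$, and on each other cluster by $m^{-2}$. So $m\,\mathrm{MSE}(A_{\max})\to0$, while the error of DiverseUncertainty on $S_m$ tends to a positive constant. Again (4) fails.

More separation repairs this. If $\delta\ge d_m+\sqrt{(3m+5)\theta}$, take every $\rho_i=1$. The sum in (2) is then at most $(2m+\pi^2/3)/(3m+5)<2/3$, so Theorem 5.2 holds for any $2m$ queries in one cluster. The hypotheses of Theorem 5.1 already give this separation when $\theta\log^2(9m)\ge3m+5$.

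## 7 Conclusion

Treating labels as zeros reduces the comparison of Dai et al. to two estimates:

- Jensen's formula shows that three labels make the error in a cluster very small.
- One explicit product shows that labels in other clusters cannot replace them.

Together they give the original bound and improve its growth from $\theta/d_m^2$ to $\theta^2/d_m^4$.

## Appendix A: Where the uncertainty is largest

This appendix verifies the description of the queries in Section 5.2. If $d_m^2>\frac34\theta$, then $r_m<0.7$ and the right side of (4) is negative, so the location of the queries is irrelevant.

**Proposition A.1.** Assume the hypotheses of Theorem 5.1 and $d_m^2\le\frac34\theta$.

(a) On each half of each cluster, $v_C$ increases strictly from the center to the endpoint.

(b) If $\theta\ge1.01$, every maximizer of $v_C$ on $\bigcup_jS_j$ lies in $S_m$.

*Proof.* Divide all lengths by $\sqrt\theta$, and put
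$$a=\frac{d_m}{\sqrt\theta},\qquad\Delta=\frac\delta{\sqrt\theta},\qquad\ell=(\Delta-a)^2-a^2,\qquad\varepsilon=4\ell e^{-\ell}.$$
The first separation condition gives $\ell\ge\log18$, so $\varepsilon<2/3$. Let $x=c_j+t$ with $0<|t|\le a$, and write $u=t^2$. We claim that
$$0\le1-e^{-u}-v_C(x)\le\varepsilon ue^{-u}.\tag{7}$$

The residual $f(x)-e^{-u/2}f(c_j)$ has variance $1-e^{-u}$. So the middle expression in (7) is $h^{\mathsf T}\mathbf K^{-1}h$, where $\mathbf K$ is the kernel matrix of $C$ and $h_i$ is the covariance of the residual with $f(c_i)$. Here $h_j=0$, and Gershgorin's theorem gives $\lambda_{\min}(\mathbf K)\ge1-2\sum_{k\ge1}18^{-k^2/2}>0.52$.

Let $c_i=c_j+z$ be the $k$-th center on either side of $c_j$. Put $y=|tz|$ and $q=z^2-2y$, so that $q\ge k^2\ell>2$. Using $1-e^{-y}\le y/(1+y/2)$ and $z^2=q+2y\le q(1+y)$, we get
$$h_i^2=e^{-u-z^2}(e^{tz}-1)^2\le ue^{-u}\frac{z^2}{1+y}e^{-q}\le ue^{-u}\,qe^{-q}\le ue^{-u}\,k^2\ell e^{-k^2\ell}.$$
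Summing over both sides gives $\|h\|^2\le2.01\,\ell e^{-\ell}ue^{-u}$. Since $2.01/0.52<4$, this proves (7).

(a) We have $v_C'(x)=2\operatorname{Cov}(f(x),f'(x)\mid f|_C)$. If this is zero, observing $f'(x)$ does not change the conditional variance of $f(x)$. The variable $f'(x)$ has variance $1$, is uncorrelated with $f(x)$, and has squared covariance $ue^{-u}$ with $f(c_j)$. We would therefore have
$$v_C(x)\le\operatorname{Var}\big(f(x)\mid f(c_j),f'(x)\big)=1-\frac1{e^u-u}=1-e^{-u}-\frac{ue^{-u}}{e^u-u}.$$
This contradicts (7), because $e^u-u<3/2$ for $u\le3/4$. So $v_C'$ does not vanish for $0<|t|\le a$. Since $v_C\ge0$ and $v_C(c_j)=0$, part (a) follows.

(b) Put $g=4(\log\theta)/\theta$. By (7) and the gap hypothesis, $v_C\le1-e^{-a^2}(1+g)$ on every $S_j$ with $j<m$. At the endpoints of $S_m$, (7) gives $v_C\ge1-e^{-a^2}(1+\varepsilon)$. It remains to show $\varepsilon<g$.

The second separation condition gives $\ell\ge\theta\log^218-\frac34\ge7\theta$, so $\varepsilon\le28\theta e^{-7\theta}$. For $\theta\ge1.01$ we have $7\theta^2e^{-7\theta}<0.007<\log\theta$, and hence $\varepsilon<g$. ∎
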